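# The Exploration Threshold for Contextual Online Preference Learning on Random Comparison Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online preference learning methods usually spend some rounds on deliberate exploration. We ask how many pairs of items must be comparable for these rounds to be dispensable. We work in the contextual Bradley-Terry-Luce model of Lu, Lee, Fang and Lu (2025), with $n$ items and an Erdős-Rényi comparison graph of density $p$. We study the policy that always compares its estimated best item with a random neighbor. For random item attributes on the sphere in a fixed dimension $d$, this policy has a phase transition at $p\asymp(\log n/n)^{2/3}$, far above the connectivity threshold. Above the transition, its average regret is $O(\log T/T)$ with a constant polynomial in $n$, and its estimator is asymptotically normal. Below the transition, its expected average regret stays bounded away from zero, whatever the initial value. For uniform attributes and $d=2$, the threshold is sharp and equals $(\log n/(3n))^{2/3}$. In higher dimensions we locate it up to the cube root of a covering density, which is within 7% for $d=3$.

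## 1 Introduction

Pairwise human feedback is widely used to decide which of several language models should answer a prompt. Lu et al. (2025) formulate this task through a contextual Bradley-Terry-Luce (BTL) model. Item $i$ has an unknown attribute $\theta_i^*\in\mathbb R^d$, and in context $X_t$,

$$\mathbb P(i\text{ is preferred over }j)=\psi\big(X_t^\top(\theta_i^*-\theta_j^*)\big),\qquad \psi(s)=\frac1{1+e^{-s}}.\tag{1}$$

In each round the learner selects a major item $i_t$ and a comparator $j_t$, which must be adjacent in a comparison graph. Only the major item is charged, so the average regret is

$$R(T)=\frac1T\sum_{t=1}^T\Big(\max_iX_t^\top\theta_i^*-X_t^\top\theta_{i_t}^*\Big).\tag{2}$$

The method of Lu et al. opens with an $\epsilon$-greedy stage and is analyzed on Erdős-Rényi (ER) graphs with $np\gtrsim\log n$. One of their baselines, Exploit-Always (ETA), omits this stage. It performs poorly in their simulations, where $np=1.5$. However, ETA does collect information on items that it does not favor, because its comparator is random. This raises a question: *how dense must the comparison graph be for ETA to succeed?*

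Two answers suggest themselves. At $p\asymp\log n/n$ the graph becomes connected and the model becomes identifiable. At $p\asymp(\log n/n)^{1/2}$ any two items acquire a common comparator. We show that the answer lies strictly between these, at the order of

$$p_*=2^{(2-d)/3}\Big(\frac{\log n}{3n}\Big)^{2/3}.\tag{3}$$

The obstruction is a set of roughly $n^{1/3}$ items that share the contexts among themselves. Each of them truly beats all its neighbors on its own share, and no two have a common neighbor. An estimate that favors these items can then predict every subsequent comparison probability correctly while never selecting any other major item.

### 1.1 Major Contributions

- **A threshold for learning without exploration.** We determine its order in every fixed dimension $d\ge2$, and its exact constant for uniform attributes in the plane. Within the class considered, it does not depend on the context distribution.
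- **Regret and inference above the threshold.** We introduce the escape margin of a graph and its attributes. Whenever it is positive, ETA has logarithmic cumulative regret and admits Wald confidence intervals, with no burn-in or debiasing. We bound the margin polynomially from below on ER graphs.
- **Failure from every initial value below the threshold.** We construct a self-confirming estimate by the second moment method. We then prove linear expected cumulative regret without supplying any warm-up data to mislead the policy.

### 1.2 Related Research

With observed rewards, Bastani et al. (2021) prove that the greedy policy has logarithmic regret for two arms and diverse contexts. For more arms they obtain success with positive probability. Kannan et al. (2018) treat smoothed contexts.

The closest general theory is that of Slivkins et al. (2025). They show that the greedy policy fails on a finite model class exactly when the class contains a *decoy*, a wrong model that agrees with the truth on its own greedy actions. The idea is related to self-confirming equilibrium (Fudenberg and Levine, 1993), and our obstruction is a decoy in this sense. Their results assume observed rewards, and their failure theorem for contextual bandits uses a warm-up sample of every context-arm pair. Our main task is different: to decide when a random instance has a decoy.

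With preference feedback, Wu et al. (2025) and Wang et al. (2026) analyze greedy sampling for KL-regularized objectives, and Kang (2026) studies the best responses induced by greedy alignment methods. There a reference policy keeps all responses under comparison, which in our setting corresponds to the complete graph. Restricted comparison graphs are studied by Di Castro et al. (2011) and Kirschner et al. (2023) for algorithms that explore, and by Hendrickx et al. (2019) for fixed designs. We know of no earlier threshold result for a greedy policy on a comparison graph.

We borrow three techniques. Lemma A.1 adapts the follow-the-leader analysis of Hazan et al. (2007). The use of an empty region to control a large Voronoi cell is standard in stochastic geometry (Hug et al., 2004). Moment methods for sets of mutually distant vertices are classical (Bollobás, 2001; Atkinson and Frieze, 2004).

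**Notations.** Let $m=d-1$, and let $\mathbb S$ be the unit sphere of $\mathbb R^d$, with geodesic distance $\operatorname{dist}$ and uniform probability measure $\sigma$. The open cap $B(x,r)$ has measure $\sigma_r$. The neighbors of an item $a$ form the set $N(a)$, and $N[A]$ is the union of a set $A$ and its neighbors. We write $H^+$ for the pseudoinverse of $H$. "With high probability" means with probability tending to one as $n\to\infty$. Positive constants $c,C$ may change between occurrences. Unless stated otherwise, they do not depend on $n$, $T$ or the penalty $\lambda$ below.

**Paper Organization.** Sections 2 and 3 describe the model and the policy. Section 4 states the results, and Section 5 concludes. Complete proofs are in the supplementary material.

## 2 Contextual Bradley-Terry-Luce Model

There are $n\ge2$ items and a connected comparison graph $\mathcal G$ on $[n]$. The contexts $X_t\in\mathbb R^d$, $d\ge2$, are i.i.d. and independent of the past. After choosing $i_t$ and $j_t\in N(i_t)$, the learner observes $M\ge1$ conditionally independent comparisons from (1). Let $y_t\in[0,1]$ be the fraction won by $i_t$, and let $\mathcal H_t$ be the history through round $t$.

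Only differences of attributes matter, so we take $\theta^*$ in $\Theta=\{\theta\in\mathbb R^{nd}:\sum_i\theta_i=0\}$. With $z_t=(e_{i_t}-e_{j_t})\otimes X_t$, the negative log-likelihood divided by $M$ is

$$\mathcal L_t(\theta)=\sum_{s\le t}\ell_s(\theta),\qquad \ell_s(\theta)=\log\big(1+e^{z_s^\top\theta}\big)-y_sz_s^\top\theta .$$

## 3 Exploit-Always Method

Let $\tilde\Theta=\{\theta\in\Theta:\max_i\|\theta_i\|\le\gamma\}$. Fix an initial value $\hat\theta(0)\in\tilde\Theta$ and a penalty $\lambda\ge0$, and put

$$F_t(\theta)=\mathcal L_t(\theta)+\frac\lambda2\|\theta-\hat\theta(0)\|^2 .$$

**Algorithm 1 (ETA).** For $t=1,2,\dots$:

1. Observe $X_t$ and set $i_t=\arg\max_iX_t^\top\hat\theta_i(t-1)$, breaking ties by index.
2. Draw $j_t$ uniformly from $N(i_t)$ and observe $y_t$.
3. Let $\hat\theta(t)$ be any $\mathcal H_t$-measurable minimizer of $F_t$ over $\tilde\Theta$.

For $\lambda=0$, the estimator is the first-stage estimator of Lu et al. A positive $\lambda$ expresses confidence in the initial value.

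## 4 Theoretical Results

Section 4.1 treats a fixed graph. Sections 4.2 and 4.3 treat ER graphs on the two sides of the threshold. We use the following assumptions.

**Assumption 1.** The context satisfies $\|X\|\le1$. It has a bounded density, which is bounded away from zero on a ball of radius $b_0>0$ around the origin.

**Assumption 2.** The dimension $d$ is fixed, $\gamma>4$, and $\mathcal G\sim\mathcal G_{n,p}$. Independently of $\mathcal G$, the points $u_1,\dots,u_n\in\mathbb S$ are i.i.d. with a density $f$ relative to $\sigma$, where $0<f_-\le f\le f_+<\infty$. The attributes are $\theta_i^*=u_i-n^{-1}\sum_ju_j$.

Assumption 1 is a usual covariate diversity condition. Assumption 2 describes specialists: item $i$ is the best one for contexts in directions near $u_i$. Under it, "with high probability" refers to the instance $(\mathcal G,u)$, and $\mathbb ER(T)$ is conditional on the instance.

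**Remark 1.** Lu et al. also require every item to be optimal somewhere. Their Assumption 4.2 bounds the ratio of trace to least eigenvalue of the contexts' second moment on each optimality cone by a number $c_*$. Our instances satisfy it with $c_*$ depending on $n$, which is unavoidable for fixed $d$. Indeed, that assumption gives, in each cone and for each unit $w$, a unit vector $x$ with $|w^\top x|\ge c_*^{-1/2}$. Taking each $w$ orthogonal to the vectors already chosen yields a simplex of volume at least $c_*^{-m/2}/d!$ in the cone. These $n$ simplices have disjoint interiors in the unit ball, so $c_*\gtrsim n^{2/m}$.

### 4.1 Regret and Inference on a Fixed Graph

For $a\in S\subseteq[n]$, let $\Gamma_S(a)$ be the component of $a$ in the graph formed by the edges with an endpoint in $S$. It consists of the items that can be ranked against $a$ when only members of $S$ serve as major items. Define the *escape margin*

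$$\mu=\min_{\emptyset\ne S\subsetneq[n]}\ \max_{x\in\mathbb S}\ \min_{a\in S}\ \max_{j\in\Gamma_S(a)}x^\top(\theta_j^*-\theta_a^*).\tag{4}$$

Thus $\mu>0$ means that every proper set $S$ has a context at which each of its members is beaten within its own component.

**Theorem 1 (Fixed graph).** *Suppose that Assumption 1 holds, $\mathcal G$ is connected, $\max_i\|\theta_i^*\|<\gamma$ and $\mu>0$. For every initial value, every $\lambda\ge0$ and every $T\ge2$,*

$$\mathbb ER(T)\le\frac{Cn^8}{\mu^{3d}}\cdot\frac{\log T+\lambda}{T}.$$

*Let $H=\mathbb E[\psi'(z^\top\theta^*)zz^\top]$, where $z$ is generated by the oracle that compares the true best item with a uniform neighbor. Then $H$ is positive definite on $\Theta$, and as $T\to\infty$,*

$$\sqrt{MT}\,\big(\hat\theta(T)-\theta^*\big)\overset d\longrightarrow \mathcal N(0,H^+),\qquad T\big(\nabla^2\mathcal L_T(\hat\theta(T))\big)^+\overset P\longrightarrow H^+ .$$

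**Remark 2.** If $\mathcal G$ has diameter at most two, all members of $S$ lie in one component, which also contains an item outside $S$. So $\mu>0$ as soon as every item is the unique best at some context.

### 4.2 Above the Threshold

**Theorem 2 (Success).** *Let Assumptions 1 and 2 hold, fix $\varepsilon\in(0,1)$, and let $p\ge(1+\varepsilon)f_-^{-1/3}p_*$. With high probability, $\mathcal G$ is connected and $\mu\ge n^{-9/m}/5$. Consequently the conclusions of Theorem 1 hold, and*

$$\mathbb ER(T)\le Cn^{62}\,\frac{\log T+\lambda}{T}\qquad\text{for all }T\ge2 .$$

We have not tried to optimize the power of $n$.

*Proof Sketch.* The full proof is in Section B. Take $f\equiv1$ and consider $k=n^{1/3+o(1)}$ items. There are about $e^{\frac23k\log n}$ choices of them. Their neighborhoods are disjoint with probability about $e^{-k^2np^2/2}$. An item that beats its neighbors on a small cell has no neighbor in a region $2^m$ times as large, so covering the sphere by such cells costs a further factor $e^{-2^mnp}$. The total exponent is

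$$\tfrac23k\log n-\tfrac12k^2np^2-2^mnp\ \le\ \frac{2\log^2n}{9np^2}-2^mnp,$$

and the right side vanishes exactly at $p=p_*$. Separate arguments handle components that contain many members of $S$. ∎

### 4.3 Below the Threshold

Let $k(r)$ be the least number of closed caps of radius $r$ that cover $\mathbb S$, and put $\vartheta_d=\limsup_{r\to0}k(r)\sigma_r$. Clearly $\vartheta_2=1$. In general, $\vartheta_d$ is the least density of a covering of $\mathbb R^{d-1}$ by equal balls (Gruber, 1993). Thus $\vartheta_3=2\pi/\sqrt{27}$ (Kershner, 1939) and $\vartheta_d=O(d\log d)$ (Rogers, 1957).

**Theorem 3 (Failure).** *Let Assumptions 1 and 2 hold, fix $\varepsilon\in(0,1)$, and let*

$$\frac{10\log n}{n}\le p\le(1-\varepsilon)(f_+\vartheta_d)^{-1/3}p_* .$$

*With high probability, $\mathcal G$ is connected and both of the following hold.*

*(a) For every initial value, every $\lambda\ge0$ and every rule for choosing among minimizers, $\liminf_{T\to\infty}\mathbb ER(T)>0$.*

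*(b) For every $\beta\in(0,1)$, there is a nonempty relatively open set of initial values such that, for all large $\lambda$, with probability at least $1-\beta$ no more than $n^{1/3}$ items are ever chosen as the major item.*

*Proof Sketch.* The full proof is in Section C. We find a set $S$ with disjoint closed neighborhoods such that the points $u_a$, $a\in S$, are $\rho$-dense in $\mathbb S$, while every neighbor of $a$ is farther than $2\rho$ from $u_a$. Translate each star $N[a]$ by $u_a$. This preserves all comparison probabilities within the star. It sends $a$ to $2u_a$ and a neighbor $j$ to $u_a+u_j$, which lies inside the convex hull of the new centers. With the remaining items also placed inside the hull, only members of $S$ are ever selected. It remains to show that ETA can reach such an estimate and stay near it. ∎

**Corollary 1 (Sharp threshold).** *For uniform attributes, the bounds on $p$ in Theorems 2 and 3 differ only by the factor $\vartheta_d^{1/3}$ as $\varepsilon\to0$. This factor is below $1.07$ for $d=3$. For $d=2$ the transition is sharp, at $p=(\log n/(3n))^{2/3}$.*

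**Remark 3.** The failure is caused by the policy. The graph is connected, so sampling edges uniformly gives a consistent estimator, and exploring before exploiting gives vanishing average regret. The transition is also not a change of diameter. Diameter three sets in at $(np)^3\sim2n\log n$ (Bollobás, 2001), whereas $(np_*)^3\asymp n\log^2n$. The graph therefore has diameter three just below and just above the transition.

## 5 Conclusion

For specialist items in a fixed dimension, random comparators can replace deliberate exploration once each item has on the order of $n^{1/3}\log^{2/3}n$ neighbors. With fewer neighbors, ETA has linear expected cumulative regret.

Several questions remain open. We have not determined the exact constant for $d\ge3$. Theorem 3(a) gives no useful lower bound on the probability of failure from an arbitrary start, which may be very small. Our results also do not cover a dimension growing with $n$, or a penalty growing with $t$ as in the second stage of Lu et al.

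## References

Atkinson, G. and A. Frieze (2004). On the $b$-independence number of sparse random graphs. *Combin. Probab. Comput.* 13.

Bastani, H., M. Bayati and K. Khosravi (2021). Mostly exploration-free algorithms for contextual bandits. *Management Science* 67.

Bollobás, B. (2001). *Random Graphs*, 2nd ed. Cambridge University Press.

Di Castro, D., C. Gentile and S. Mannor (2011). Bandits with an edge. arXiv:1109.2296.

Fudenberg, D. and D. Levine (1993). Self-confirming equilibrium. *Econometrica* 61.

Gruber, P. (1993). Asymptotic estimates for best and stepwise approximation of convex bodies I. *Forum Math.* 5.

Hall, P. and C. Heyde (1980). *Martingale Limit Theory and Its Application*. Academic Press.

Hazan, E., A. Agarwal and S. Kale (2007). Logarithmic regret algorithms for online convex optimization. *Machine Learning* 69.

Hendrickx, J., A. Olshevsky and V. Saligrama (2019). Graph resistance and learning from pairwise comparisons. arXiv:1902.00141.

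Hug, D., M. Reitzner and R. Schneider (2004). Large Poisson-Voronoi cells and Crofton cells. *Adv. Appl. Probab.* 36.

Kang, E. H. (2026). Demystifying the unreasonable effectiveness of greedy alignment methods. arXiv:2604.17207.

Kannan, S., J. Morgenstern, A. Roth, B. Waggoner and Z. S. Wu (2018). A smoothed analysis of the greedy algorithm for the linear contextual bandit problem. *NeurIPS*.

Kershner, R. (1939). The number of circles covering a set. *Amer. J. Math.* 61.

Kirschner, J., T. Lattimore and A. Krause (2023). Linear partial monitoring for sequential decision making. *JMLR* 24.

Lu, N., E. Lee, E. X. Fang and J. Lu (2025). Contextual online uncertainty-aware preference learning for human feedback. arXiv:2504.19342.

Rogers, C. A. (1957). A note on coverings. *Mathematika* 4.

Slivkins, A., Y. Xu and S. Zuo (2025). Greedy algorithm for structured bandits: A sharp characterization of asymptotic success/failure. arXiv:2503.04010.

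Wang, Z., H. Hong and H. Wang (2026). When greedy sampling explores: KL-regularized contextual bandits without eluder-dimension dependence. arXiv:2609.13564.

Wu, D., C. Shi, J. Yang and C. Shen (2025). Greedy sampling is provably efficient for RLHF. arXiv:2510.24700.

---

# Supplementary Material

## A Proof of Theorem 1

For $\theta\in\tilde\Theta$, put $\Delta=\theta-\theta^*$ and $\operatorname{osc}(\Delta)=\max_{i,j}\|\Delta_i-\Delta_j\|$. Define

$$\mathcal I(\theta)=\mathbb E\big[(X^\top(\Delta_i-\Delta_j))^2\big],$$

where $i$ is the greedy item for $\theta$ at $X$ and $j$ is uniform on $N(i)$. Let $\mathcal K(\theta)$ be the expectation of $\ell_1(\theta)$ under the oracle policy. The following lemmas are proved in Section D.

**Lemma A.1.** *For $T\ge2$, $\sum_{t\le T}\mathbb E\,\mathcal I(\hat\theta(t-1))\le Cn(\log T+\lambda)$.*

**Lemma A.2.** *For every $\theta\in\tilde\Theta$, $\mathcal I(\theta)\ge c\,\mu^{3d-1}n^{-5}\operatorname{osc}(\Delta)^2$.*

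**Lemma A.3.** *In place of $\mu>0$, suppose only that each item is the unique best at some context. Then $\mathcal K$ is strongly convex on $\tilde\Theta$, with minimizer $\theta^*$. Along any sequence $T\to\infty$ with $\mathbb ER(T)\to0$, we have $F_T/T\to\mathcal K$ and $\nabla^2\mathcal L_T/T\to\nabla^2\mathcal K$ in probability, uniformly on $\tilde\Theta$.*

*Proof of Theorem 1.* Take $S=[n]\setminus\{j\}$ in (4). At some unit $x$, every item other than $j$ trails the best by at least $\mu$. Hence $j$ is the unique best there, and $\|\theta_j^*-\theta_i^*\|\ge\mu$ for all $i\ne j$.

If $i$ is greedy for $\theta$ and $j\neq i$ is optimal, then $0\le X^\top(\theta_j^*-\theta_i^*)\le\operatorname{osc}(\Delta)$. By Lemma G.1, this has probability at most $C\operatorname{osc}(\Delta)/\mu$ for each pair. The expected regret of one round is therefore at most $Cn^2\operatorname{osc}(\Delta)^2/\mu$. Lemmas A.1 and A.2 now give the regret bound.

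Lemma A.3 then gives $\hat\theta(T)\to\theta^*$ in probability. So, with probability tending to one, $\hat\theta(T)$ is in the relative interior of $\tilde\Theta$, and

$$0=\nabla\mathcal L_T(\theta^*)+\lambda(\hat\theta(T)-\hat\theta(0))+T(H+o_P(1))(\hat\theta(T)-\theta^*).$$

Reveal each $z_t$ before $y_t$. Then $\nabla\mathcal L_T(\theta^*)$ is a martingale with bounded increments and predictable covariance $\nabla^2\mathcal L_T(\theta^*)/M=T(H+o_P(1))/M$. Lemma G.3 gives the normal limit. All the Hessians vanish on $\Theta^\perp$, and $H=\nabla^2\mathcal K(\theta^*)$ is invertible on $\Theta$, so the pseudoinverses converge. ∎

## B Proof of Theorem 2

Adding edges preserves connectivity and cannot decrease $\mu$. We may therefore assume $p=(1+\varepsilon)f_-^{-1/3}p_*$. Put

$$D=np,\qquad q=np^2,\qquad K=\frac{D}{\log n},\qquad k_0=\frac{9\log n}{q},\qquad r=K^{-1/m},\qquad\zeta=n^{-3/m}.$$

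Then $k_0\asymp K\asymp(n/\log n)^{1/3}$, $q=n^{-1/3+o(1)}$, and

$$2^mf_-D=(1+\varepsilon)^3\,\frac{2\log^2n}{9q}.\tag{5}$$

We identify item $j$ with the point $u_j$. For $a\in A\subseteq[n]$, define the cells

$$V(a,A)=\{x\in\mathbb S:x^\top u_a\ge x^\top u_j\text{ for all }j\in N[A]\},\qquad V(A)=\bigcup_{a\in A}V(a,A).$$

Write $V(a)=V(a,\{a\})$, and note that $V(a,A)\subseteq V(a)$. The following lemmas are proved in Section E.

**Lemma B.1.** *Whenever $p\asymp p_*$, the following hold with high probability.*

1. *Any two points $u_i,u_j$ are at distance at least $\zeta$.*
2. *The graph is connected, all degrees are at least $D/2$, and any two items have at most six common neighbors.*
3. *Any two disjoint sets of size at least $3\log n/p$ are joined by an edge. Any two disjoint sets of size at least $k_0/3$ have a common neighbor.*
4. *If $J$ is $[n]$, some $N(a)$ or some $N[N[a]]$, then every cap $B$ contains at least $c|J|\sigma(B)-C\log n$ items of $J$.*
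5. *For every nonempty $A$, any union of $|A|$ caps that contains no item of $N[A]$ contains at most $(d+3)\log n/p$ items.*

By parts 2 and 4, there is a constant $C_0$ such that every cap of radius $C_0r$ contains a neighbor of every item. Hence

$$V(a)\subseteq B(u_a,C_0r)\qquad\text{for all }a.\tag{6}$$

**Lemma B.2.** *On the event of Lemma B.1, for every nonempty $A$, the points at distance less than $\zeta/2$ from $V(A)$ have measure at most $C(1/K+|A|\log n/n)$.*

**Lemma B.3.** *With high probability, the following holds for all $A$ with $|A|\le k_0$. If at most $|A|\sqrt{\log n}$ items have two or more neighbors in $A$, then $\sum_{a\in A}\sigma(V(a))\le(1+\varepsilon)^{-1}$.*

*Proof of Theorem 2.* Work on the events of these lemmas, and fix a nonempty proper set $S$. Partition it into *clusters* $S_1,\dots,S_h$ according to the components $\Gamma_S$, with $S_1$ the largest. The component containing $S_l$ is $N[S_l]$, so the sets $N[S_l]$ are disjoint. We claim that

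$$\text{some }x\in\mathbb S\text{ is at distance at least }\zeta/2\text{ from every }V(S_l).\tag{7}$$

A point at distance less than $\zeta/2$ from $u_v$ is closer to $u_v$ than to any other item. Therefore

$$v\in N[S_l]\setminus S_l\quad\Longrightarrow\quad\operatorname{dist}(u_v,V(S_l))\ge\zeta/2.\tag{8}$$

If $h=1$, connectivity supplies such a $v$, and (7) follows. Assume from now on that $h\ge2$.

*Step 1: the clusters other than $S_1$ contain at most $k_0$ items.* Different clusters have no common neighbor. If $|S_1|\ge k_0/3$, Lemma B.1(3) gives $|S\setminus S_1|<k_0/3$. Otherwise all clusters are smaller than $k_0/3$. If also $|S|\ge k_0$, we could group them into two sets of size at least $k_0/3$, contradicting the same lemma.

*Step 2: these clusters leave a constant fraction of the sphere uncovered.* Let $V'=\bigcup_{l\ge2}V(S_l)$. Let $A$ be the union of the clusters $S_l$, $l\ge2$, of size at most $\sqrt{\log n}/3$. Any two neighbors in $A$ of a given item lie in the same cluster. By Lemma B.1(2), at most $|A|\sqrt{\log n}$ items have two such neighbors, so Lemma B.3 applies to $A$.

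The remaining clusters with $l\ge2$ number $O(K/\sqrt{\log n})$ and have total size $O(K)$. By Lemma B.2, their cells have total measure $o(1)$. Hence

$$\sigma(V')\le(1+\varepsilon)^{-1}+o(1).$$

The set $V'$ is a union of at most $k_0$ spherically convex cells, each inside a cap of radius $C_0r$. Apply Lemma G.2 after projecting each cell centrally onto the tangent plane at its item. It shows that enlarging a cell by distance $2\delta r$ adds measure at most $C\delta/K$. So for a small constant $\delta$, the set

$$Y=\{x:\operatorname{dist}(x,V')\ge2\delta r\}$$

has $\sigma(Y)\ge\varepsilon/4$. Also $\delta r\ge\zeta/2$ for large $n$.

*Step 3: the largest cluster cannot cover the rest.* If $|S_1|<3\log n/p$, the bound in Lemma B.2 is $o(1)$ for $S_1$. Some point of $Y$ then satisfies (7).

Otherwise, Lemma B.1(3) shows that fewer than $3\log n/p$ items lie outside $N[S_1]$. Choose $w\in S_2$ and let $J=N[N[w]]$. Then $J\cap S_1=\emptyset$, and $|J|\ge cD^2$ by Lemma B.1(2). Let $J'$ consist of the items of $J$ at distance at least $\delta r$ from $V'$.

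Since $D^2\sigma_{\delta r}\gg\log n$, each cap $B(x,\delta r)$ with $x\in Y$ contains at least $cD^2\sigma_{\delta r}$ items of $J$. All of these belong to $J'$. Integrating over $x\in Y$ gives $|J'|\ge cD^2\sigma(Y)$. As $D^2p=Dq\asymp\log^2n$, this exceeds $3\log n/p$. So $J'$ contains some $v\in N[S_1]\setminus S_1$. By (8), $x=u_v$ satisfies (7).

*Step 4: from distance to margin.* Take $x$ as in (7) and $a\in S_l$. Put $\tau=\max_{j\in N[S_l]}x^\top(u_j-u_a)\ge0$ and

$$x'=x+\frac{\tau}{1-\cos\zeta}\,u_a .$$

By Lemma B.1(1), $x'^\top(u_a-u_j)\ge0$ for all $j\in N[S_l]$. If $\tau<(1-\cos\zeta)\sin(\zeta/2)$, then $x'/\|x'\|$ is a point of $V(a,S_l)$ at distance less than $\zeta/2$ from $x$. This contradicts (7). Hence $\mu\ge(1-\cos\zeta)\sin(\zeta/2)\ge\zeta^3/5$ for large $n$. Finally, $8+27d/m\le62$. ∎

## C Proof of Theorem 3

Call a set $S$ a *trap* if the following hold, where $U=[n]\setminus N[S]$.

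- **(T1)** The sets $N[a]$, $a\in S$, are disjoint.
- **(T2)** For some $\rho\in(0,\pi/2)$, every point of $\mathbb S$ is within $\rho$ of some $u_a$ with $a\in S$, while $\operatorname{dist}(u_a,u_j)>2\rho$ for all $a\in S$ and $j\in N(a)$.
- **(T3)** The graph $\mathcal G$ is connected, and the edges with an endpoint in $U$ connect all of $[n]\setminus S$.

The lemmas of this section are proved in Section F.

**Lemma C.1.** *Under the conditions of Theorem 3, with high probability there is a trap of size at most $n^{1/3}$.*

Now fix an instance with distinct points $u_i$ and a trap $S$. In Lemmas C.2 and C.3 and their proofs, constants may depend on this instance.

By (T2), $\|u_a+u_j\|<2\cos\rho$ for $a\in S$ and $j\in N(a)$. Choose $R_0<2\cos\rho$ larger than all these norms, and define

$$w_v^\dagger=\begin{cases}2u_v,&v\in S,\\ u_a+u_v,&v\in N(a),\ a\in S,\\ R_0u_v,&v\in U.\end{cases}$$

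Let $\theta^\dagger$ be $w^\dagger$ centered to have sum zero. Since $\gamma>4$, it is in the relative interior of $\tilde\Theta$. By construction,

$$\theta_a^\dagger-\theta_j^\dagger=\theta_a^*-\theta_j^*\qquad(a\in S,\ j\in N(a)).\tag{9}$$

For every unit $x$, we have $\max_{a\in S}x^\top w_a^\dagger\ge2\cos\rho$ and $\max_{v\notin S}x^\top w_v^\dagger\le R_0$. Also, each $a\in S$ is the unique greedy item at $x=u_a$. So there is a relatively open ball $\mathcal B\subset\tilde\Theta$ around $\theta^\dagger$ such that, for all $\theta\in\mathcal B$:

- the greedy item lies in $S$ at every nonzero context;
- each $a\in S$ is greedy on a fixed set of contexts of positive probability.

**Lemma C.2.** *Let $\Psi$ be continuous on $\tilde\Theta$ with unique minimizer $\theta^\dagger$, and let $\beta\in(0,1)$. There are $\xi,W_0>0$ with the following property. For every deterministic $T_1\ge0$ and $W\ge W_0$, on the event*

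$$\sup_{\tilde\Theta}|F_{T_1}/W-\Psi|\le\xi,\tag{10}$$

*we have $\mathbb P(\hat\theta(t)\in\mathcal B\text{ for all }t\ge T_1\mid\mathcal H_{T_1})\ge1-\beta$.*

**Lemma C.3.** *Suppose that $\liminf_T\mathbb ER(T)=0$. Then there is a continuous $\Psi$ with unique minimizer $\theta^\dagger$ such that, for all $\xi,W_0>0$, the event (10) has positive probability for some deterministic $T_1$ and $W\ge W_0$.*

*Proof of Theorem 3.* Suppose that (a) fails. By Lemmas C.2 and C.3, with some probability $\pi_0>0$ we have $\hat\theta(t)\in\mathcal B$ for all $t\ge T_1$. Whenever $\hat\theta(t-1)\in\mathcal B$, the conditional expected regret of round $t$ is at least

$$r_0=\mathbb E\Big[\max_iX^\top u_i-\max_{a\in S}X^\top u_a\Big].$$

This is positive, because each item outside $S$ is the unique best on an open cone. Thus $\liminf_T\mathbb ER(T)\ge\pi_0r_0>0$, a contradiction.

For (b), apply Lemma C.2 with $T_1=0$, $W=\lambda$ and $\Psi(\theta)=\frac12\|\theta-\theta^\dagger\|^2$. Condition (10) holds whenever $\hat\theta(0)$ is close enough to $\theta^\dagger$. ∎

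## D Proof of Lemmas in Section A

Let $\kappa=\psi'(2\gamma)$. On $\tilde\Theta$ we have $\nabla^2\ell_t\succeq\kappa z_tz_t^\top$, and $\nabla\ell_t$ equals $z_t$ times a scalar in $[-1,1]$.

### D.1 Proof of Lemma A.1

Put $\delta_t=\hat\theta(t)-\hat\theta(t-1)$, $\Sigma_t=\sum_{s\le t}z_sz_s^\top$ and $A_t=\Sigma_t+I/T$. The optimality conditions at times $t$ and $t-1$ give

$$\kappa\,\delta_t^\top\Sigma_t\delta_t\le\big\langle\nabla F_t(\hat\theta(t))-\nabla F_t(\hat\theta(t-1)),\delta_t\big\rangle\le-\big\langle\nabla\ell_t(\hat\theta(t-1)),\delta_t\big\rangle\le|z_t^\top\delta_t| .$$

Also $2|z_t^\top\delta_t|\le\kappa^{-1}z_t^\top A_t^{-1}z_t+\kappa\,\delta_t^\top A_t\delta_t$ and $\|\delta_t\|^2\le4n\gamma^2$. Combining these,

$$\ell_t(\hat\theta(t-1))-\ell_t(\hat\theta(t))\le|z_t^\top\delta_t|\le\kappa^{-1}z_t^\top A_t^{-1}z_t+4\kappa n\gamma^2/T .$$

Since $z_t^\top A_t^{-1}z_t\le\log(\det A_t/\det A_{t-1})$, these quadratic forms sum to at most $nd\log(1+2T^2)$.

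Next, $F_t(\hat\theta(t))\ge F_{t-1}(\hat\theta(t-1))+\ell_t(\hat\theta(t))$. Summing gives $\sum_{t\le T}\ell_t(\hat\theta(t))\le F_T(\theta^*)\le\mathcal L_T(\theta^*)+2\lambda n\gamma^2$. Therefore

$$\sum_{t\le T}\big\{\ell_t(\hat\theta(t-1))-\ell_t(\theta^*)\big\}\le Cn(\log T+\lambda).$$

Given $\mathcal H_{t-1}$, the gradient $\nabla\ell_t(\theta^*)$ has mean zero. So the $t$-th summand has conditional mean at least $\frac\kappa2\mathcal I(\hat\theta(t-1))$. ∎

### D.2 Proof of Lemma A.2

Note that $\mu\le2\gamma$ and $\operatorname{osc}(\Delta)\le4\gamma$. By Assumption 1, for every $x_0\in\mathbb S$ the cone

$$\big\{x\ne0:\big\|x/\|x\|-x_0\big\|\le\mu/(4\gamma)\big\}$$

has probability at least $c\mu^m$. Put $\eta=c\mu^m/n$, and let $S$ be the set of items that are greedy for $\theta$ with probability at least $\eta$. Every such cone then contains a context whose greedy item is in $S$. In particular, $S\neq\emptyset$.

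By Lemma G.1, followed by the Cauchy-Schwarz inequality along a path,

$$\mathcal I(\theta)\ge\frac{c\eta^3}{n}\sum_{a\in S}\sum_{j\in N(a)}\|\Delta_a-\Delta_j\|^2\ge\frac{c\eta^3}{n^2}\max_{a\in S,\ j\in\Gamma_S(a)}\|\Delta_a-\Delta_j\|^2.\tag{11}$$

If $S=[n]$, the maximum is $\operatorname{osc}(\Delta)^2$ and we are done.

Otherwise, let $x_0$ attain the maximum over $x$ in (4) for this $S$. Take a unit $x$ in its cone whose greedy item $a$ lies in $S$. Some $j\in\Gamma_S(a)$ has $x_0^\top(\theta_j^*-\theta_a^*)\ge\mu$, and hence $x^\top(\theta_j^*-\theta_a^*)\ge\mu/2$. On the other hand, $x^\top(\theta_j-\theta_a)\le0$. Thus $\|\Delta_a-\Delta_j\|\ge\mu/2\ge\mu\operatorname{osc}(\Delta)/(8\gamma)$, and (11) gives the claim. ∎

### D.3 Proof of Lemma A.3

The oracle selects every item with positive probability. Lemma G.1 and connectivity then show that $\mathbb E[zz^\top]$ is positive definite on $\Theta$. Together with $\nabla\mathcal K(\theta^*)=0$, this proves the first claim.

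Let $g(X)$ be the gap between the two largest true scores, which is positive almost surely. For each $s>0$, the expected fraction of rounds with a suboptimal major item is at most $\mathbb ER(T)/s+\mathbb P(g(X)\le s)$. This fraction therefore tends to zero along the sequence.

Run the oracle with the same contexts and the same auxiliary random variables as ETA. The two policies produce identical records in all other rounds. The oracle's records are i.i.d., and the losses and their Hessians are uniformly bounded and Lipschitz on the compact set $\tilde\Theta$. The uniform law of large numbers finishes the proof. ∎

## E Proof of Lemmas in Section B

### E.1 Proof of Lemma B.1

Part 1 fails with probability at most $Cn^2\zeta^m=o(1)$. In part 2, connectivity and the degree bound are standard since $D\gg\log n$. Some pair has seven common neighbors with probability at most $n^2q^7=o(1)$.

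For part 3, take a union bound over pairs of sets of the least admissible size $s$. The two failure probabilities are at most $n^{2s}e^{-ps^2}$ and $n^{2s}e^{-(1-o(1))qs^2}$, where the second uses $sp\to0$. Both tend to zero.

For part 4, there is a family of $n^{O(1)}$ caps such that every cap of measure at least $1/n$ contains a member of comparable measure. Condition on $\mathcal G$, and apply the Chernoff bound to each member and each $J$. For smaller caps the claim is trivial.

For part 5, condition on the points. By Sauer's lemma, caps cut out at most $n^{d+1}$ subsets of items. So for $|A|=s$, there are at most $n^{(d+2)s}$ choices of $A$ and of the set $Z$ of items in the union. If $Z\cap A=\emptyset$ and $|Z|>(d+3)\log n/p$, the probability that no edge joins $A$ to $Z$ is at most $n^{-(d+3)s}$. Sum over $s\ge1$. ∎

### E.2 Proof of Lemma B.2

Let $x_a$ be a point of $V(a,A)$ farthest from $u_a$, at distance $r_a$. Then $r_a\ge\zeta/2$, and $B(x_a,r_a)$ contains no item of $N[A]$. The set in question is contained in $\bigcup_aB(x_a,3r_a)$.

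Select disjoint caps greedily from the $B(x_a,r_a)$, in order of decreasing radius. Their fivefold enlargements cover this union. Let $s$ be the total measure of the selected caps. Parts 4 and 5 of Lemma B.1 give

$$cns-C|A|\log n\le(d+3)\log n/p=(d+3)n/K .$$

Since $\sigma_{5t}\le C\sigma_t$ for all $t$, the lemma follows. ∎

### E.3 Proof of Lemma B.3

Let $k=|A|$. On the event (6), the sum is $o(1)$ when $k\le K/\log n$. So assume $K/\log n<k\le k_0$.

*Step 1: an empty region for each cell.* Choose an orthonormal frame of $u_a^\perp$ that depends measurably on $u_a$. Represent a context $x=(u_a+w)/\|u_a+w\|$ by $w\in u_a^\perp$. Represent an item $u=u_a\cos\phi+e\sin\phi$, where $e\perp u_a$ is a unit vector, by its stereographic coordinate $s_a(u)=\tan(\phi/2)\,e$. Then

$$x^\top u_a\ge x^\top u\iff w^\top s_a(u)\le\|s_a(u)\|^2 .$$

Thus $V(a)$ corresponds to a convex set $P_a$ whose interior contains no point $s_a(u_j)$ with $j\in N(a)$. On the event (6), $P_a$ lies in the ball of radius $2C_0r$.

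Let $\omega$ be the surface area of $\mathbb S$. The density of $\sigma$ is at most $1/\omega$ in the coordinate $w$, and it equals $2^m(1+\|s\|^2)^{-m}/\omega$ in the stereographic coordinate $s$.

Let $Q_a$ be the union of the cubes of a grid of mesh $\delta r$ that lie in the interior of $P_a$. By Lemma G.2, $\operatorname{vol}(Q_a)/\omega\ge\sigma(V(a))-C\delta/K$. So for a small constant $\delta$, a set $A$ that violates the lemma satisfies

$$\sum_{a\in A}\operatorname{vol}(Q_a)/\omega\ge(1+\varepsilon)^{-2}.\tag{12}$$

There are at most $C^k$ possible families $(Q_a)_{a\in A}$.

*Step 2: the probability for a fixed family.* Fix $A$ and a family satisfying (12), and condition on $(u_a)_{a\in A}$. Give each $v\notin A$ a weight:

- weight $0$ if it has exactly one neighbor $a$ in $A$ and $s_a(u_v)\in Q_a$;
- weight $1/\log n$ if it has exactly two neighbors in $A$;
- weight $1$ otherwise.

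The weights are independent. Since $kp\to0$, $k\to\infty$ and $r\to0$, each has mean at most

$$1-(1-o(1))\Big\{\frac{2^mf_-p}{(1+\varepsilon)^2}+\frac{k^2p^2}2\Big\}.$$

If $A$ violates the lemma with this family, the product of the weights is at least $(\log n)^{-k\sqrt{\log n}}=e^{-o(D)}$. By Markov's inequality and $k^2q=O(D)$, this has probability at most

$$\exp\big\{-2^mf_-D(1+\varepsilon)^{-2}-k^2q/2+o(D)\big\}.$$

*Step 3: the union bound.* We have $\binom nkC^k\le\exp\{\frac23k\log n+o(D)\}$ and $\frac23k\log n-\frac12k^2q\le2\log^2n/(9q)$. By (5), the total probability for a given $k$ is at most

$$\exp\Big\{-\frac{2\varepsilon\log^2n}{9q}+o(D)\Big\}\le e^{-cD}.$$

The error terms are uniform in $k$, so summing over $k\le k_0$ completes the proof. ∎

## F Proof of Lemmas in Section C

### F.1 Proof of Lemma C.1

Let $p'=(1-\varepsilon)(f_+\vartheta_d)^{-1/3}p_*$. Steps 1 and 2 treat $p=p'$. Throughout, $D=np'$, $q=np'^2$ and $K=D/\log n$.

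*Step 1: candidates.* In this proof, define $r$ by $2^mf_+D\sigma_r=\frac{1-\varepsilon}3\log n$. Take a smallest covering by closed caps of radius $r$. For a small constant $\delta$, let $c_1,\dots,c_k$ be a maximal $2\delta r$-separated subset of its centers. Then $k\le(\vartheta_d+o(1))/\sigma_r=O(K)$. For large $n$,

$$k\le n^{1/3},\qquad \frac{kq}2\le\frac{(1-\varepsilon)^2+o(1)}3\log n\le\frac13\log n.\tag{13}$$

Let $\mathcal F_l$ be the set of items in $B(c_l,(2+7\delta)r)$. By the Chernoff bound, if $\delta$ is small, then with high probability

$$p|\mathcal F_l|\le\frac{1-\varepsilon/2}3\log n\qquad\text{for all }l.\tag{14}$$

Also, since $n/K\gg n^{2/3}$, with high probability each of the disjoint caps $B(c_l,\delta r)$ contains a set $\mathcal C_l$ of $n_0=\lfloor n^{2/3}\rfloor$ items. Condition on points with these properties. By separation, each item $v$ belongs to $f_v=O(1)$ of the sets $\mathcal F_l$.

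For $\mathbf a=(a_1,\dots,a_k)\in\prod_l\mathcal C_l$, let $E_{\mathbf a}$ be the event that the sets $N[a_l]$ are disjoint and no $a_l$ has a neighbor in $\mathcal F_l$. On this event, (T1) and (T2) hold with $\rho=(1+3\delta)r$. Let $Z$ count the tuples for which $E_{\mathbf a}$ occurs.

*Step 2: the second moment.* Put $\varrho=p/(1-p)$. An item $v$ outside $\mathbf a$ satisfies its constraints with probability

$$\phi_v=(1-p)^k\{1+(k-f_v)\varrho\}\ge1-f_vp-k^2p^2 .$$

A product of $O(k)$ of these numbers is $1-o(1)$, because $kp+k^3p^2\to0$. Hence, uniformly in $\mathbf a$,

$$\mathbb P(E_{\mathbf a})=(1+o(1))\pi_1,\qquad \pi_1=(1-p)^{\binom k2}\prod_{v\in[n]}\phi_v .$$

Suppose that $\mathbf a$ and $\mathbf b$ agree exactly on an index set $J$ of size $s$. For $v$ outside both tuples, put

$$x=\varrho\,\#\{l\in J:v\notin\mathcal F_l\},\qquad y=\varrho\,\#\{l\notin J:v\notin\mathcal F_l\}.$$

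To satisfy both sets of constraints, $v$ must either have no neighbor in the shared part and at most one permitted neighbor in each unshared part, or have a single permitted neighbor in the shared part and no other. This has probability $\tilde\phi_v=(1-p)^{2k-s}\{(1+y)^2+x\}$. Direct expansion gives

$$\frac{\tilde\phi_v}{\phi_v^2}=\frac{(1+\varrho)^s}{1+x}\Big(1+\frac{xy^2}{(1+x+y)^2}\Big).$$

Its logarithm is at most

$$s\varrho-x+\frac{x^2}2+xy^2\le\varrho\,\#\{l\in J:v\in\mathcal F_l\}+\frac{s^2\varrho^2}2+sk^2\varrho^3 .$$

The two tuples must also have no internal edges, which has probability $(1-p)^{2\binom k2-\binom s2}$. We discard all other constraints. Now sum over $v$, and use (14), $kp\to0$ and $nk^2p^3\to0$. This gives

$$\mathbb P(E_{\mathbf a}\cap E_{\mathbf b})\le(1+o(1))\,\pi_1^2\exp\Big\{s\Big(\frac{1-\varepsilon/2}3\log n+\frac{sq}2+o(1)\Big)\Big\}.$$

The fraction of pairs with overlap $s\ge1$ is at most $(ek/(sn_0))^s$. The function $\log(ek/s)+sq/2$ is convex in $s$. By (13), it is at most $\frac13\log n+2$ at $s=1$ and at $s=k$, hence on all of $[1,k]$. Therefore

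$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}\le(1+o(1))\Big\{1+\sum_{s\ge1}\big(e^3n^{-\varepsilon/6}\big)^s\Big\}=1+o(1).$$

By Chebyshev's inequality, with high probability some set $S$ of size $k$ satisfies (T1) and (T2).

*Step 3: smaller $p$ and (T3).* Generate $\mathcal G'\sim\mathcal G_{n,p'}$ and choose $S$ in it as above. Obtain $\mathcal G\sim\mathcal G_{n,p}$ by keeping each edge independently with probability $p/p'$. Properties (T1) and (T2) persist, and $\mathcal G$ is connected with high probability.

Let $U'$ be the complement of the closed neighborhood of $S$ in $\mathcal G'$, so that $U'\subseteq U$. By Chernoff and union bounds, with high probability every set $A$ with $|A|\le n/2$ sends at least $|A|D/4$ edges of $\mathcal G'$ to its complement. By Lemma B.1(2), an item outside $S$ has at most $6k+1=o(D)$ neighbors outside $U'$ in $\mathcal G'$. So every such $A$ disjoint from $S$ sends at least $|A|D/5$ edges to $U'\setminus A$.

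All of these edges are deleted with probability at most $e^{-|A|np/5}\le n^{-2|A|}$. The sum of this bound over nonempty $A$ is $o(1)$. Thus, with high probability, the graph on $[n]\setminus S$ in (T3) has no component of size at most $n/2$, and is therefore connected. ∎

### F.2 Proof of Lemma C.2

Let $\Pi$ be the orthogonal projection onto the span of the vectors $(e_a-e_j)\otimes x$ with $a\in S$, $j\in N(a)$ and $x\in\mathbb R^d$. Put $\chi_t=\mathbf 1\{\hat\theta(t-1)\in\mathcal B\}$. When $\chi_t=1$, equation (9) and the properties of $\mathcal B$ give, almost surely,

$$\Pi z_t=z_t,\qquad\mathbb E[\nabla\ell_t(\theta^\dagger)\mid\mathcal H_{t-1}]=0,\qquad\tfrac\kappa2\,\mathbb E[z_tz_t^\top\mid\mathcal H_{t-1}]\succeq c_1\Pi$$

for a constant $c_1>0$.

Write $\Psi_0=\Psi-\Psi(\theta^\dagger)$, and let $\alpha_0>0$ be its minimum on $\tilde\Theta\setminus\mathcal B$. Choose $\eta>0$ such that the ball of radius $\eta$ around $\theta^\dagger$ in $\Theta$ lies in $\mathcal B$ and $\Psi_0\le\alpha_0/4$ on it. Let $\alpha_1>0$ be the minimum of $\Psi_0$ over $\{\theta\in\tilde\Theta:\|\theta-\theta^\dagger\|\ge\eta\}$. Fix

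$$0<\xi<\min(\alpha_0/4,\ \alpha_1/4,\ c_1\eta^2).$$

The sums over $T_1<t\le T_1+s$ of $\chi_t\nabla\ell_t(\theta^\dagger)$ and of $\chi_t(z_tz_t^\top-\mathbb E[z_tz_t^\top\mid\mathcal H_{t-1}])$ are martingales with bounded increments. Apply Azuma's inequality to each entry and take a union bound over $s$. For any $\xi'>0$, this gives an $s_0$, independent of $T_1$ and of the history, such that with conditional probability at least $1-\beta$ both sums have norm at most $\xi's$ for all $s\ge s_0$.

Take $\xi'$ small and work on this event. Put $G_s=F_{T_1+s}-F_{T_1}$. If $\chi_t=1$ for all $T_1<t\le T_1+s$, then Taylor's theorem gives, for all $\theta\in\tilde\Theta$,

$$G_s(\theta)-G_s(\theta^\dagger)\ge s\big(c_1\|\Pi(\theta-\theta^\dagger)\|^2-\xi\big)-Cs_0.\tag{15}$$

The last term covers the case $s<s_0$. Choose $W_0>2Cs_0/\alpha_1$.

We show by induction on $s\ge0$ that $\hat\theta=\hat\theta(T_1+s)$ lies in $\mathcal B$. The induction hypothesis makes (15) available. If $\|\Pi(\hat\theta-\theta^\dagger)\|\ge\eta$, then (10) and (15) give

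$$F_{T_1+s}(\hat\theta)-F_{T_1+s}(\theta^\dagger)\ge W(\alpha_1-2\xi)-Cs_0>0,$$

which contradicts minimality. So $\theta'=\theta^\dagger+\Pi(\hat\theta-\theta^\dagger)$ is within $\eta$ of $\theta^\dagger$.

Since $G_s(\theta')=G_s(\hat\theta)$, minimality gives $F_{T_1}(\hat\theta)\le F_{T_1}(\theta')$. By (10), $\Psi_0(\hat\theta)\le\alpha_0/4+2\xi<\alpha_0$. Hence $\hat\theta\in\mathcal B$. ∎

### F.3 Proof of Lemma C.3

We exhibit a finite sequence of observations, consistent with greedy play, that moves the estimator from $\theta^*$ to $\theta^\dagger$.

*Step 1: a path.* Let $w'$ equal $w^\dagger$, except that $w_a'=R_0u_a$ for $a\in S$. Define $\theta(s)$ for $s\in[-1,2]$ as follows. It equals $\theta^*$ on $[-1,0]$. It then moves linearly to the centered version of $w'$ at $s=1$, and linearly to $\theta^\dagger$ at $s=2$. The path lies in $\tilde\Theta$.

At the context $u_i$, an item $i\in U$ is the unique greedy item for $s\le1$, and an item $i\in S$ is the unique greedy item for all $s$. Indeed, these strict linear inequalities hold at the endpoints of each segment. By compactness, there are $\eta>0$ and open balls $O_i$ around $(b_0/2)u_i$, inside the ball of radius $b_0$, such that the same conclusions hold for all contexts in $O_i$ and all parameters within $\eta$ of $\theta(s)$.

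*Step 2: losses whose minimizers follow the path.* By (T3), there is a spanning tree of $[n]\setminus S$ whose edges can be written as $(i,j)$ with $i\in U$. Call these *inner* edges. Add one *outer* edge $(i,j)$ for each $i\in S$, which gives a spanning tree of $[n]$.

For each tree edge $(i,j)$, choose $d$ linearly independent contexts $x\in O_i$. The resulting vectors $\bar z_h=(e_i-e_j)\otimes x$ form a basis of $\Theta$. Put $P_h(s)=\psi(\bar z_h^\top\theta(s))$. These functions are Lipschitz and bounded away from $0$ and $1$. For inner edges they are constant on $[1,2]$.

Set $\nu_h(s)=1+s$ on $[-1,0]$. On $[0,2]$, set $\nu_h(s)=e^{L\min(s,1)}$ for inner edges and $\nu_h(s)=e^{Ls}$ for outer edges. For a large constant $L$, both $\nu_hP_h$ and $\nu_h(1-P_h)$ are nondecreasing. Define

$$\Psi_s(\theta)=\sum_h\nu_h(s)\big\{\log(1+e^{\bar z_h^\top\theta})-P_h(s)\bar z_h^\top\theta\big\},\qquad\Phi_s=\mathcal K+\Lambda\Psi_s,$$

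and take $\Psi=\Psi_2$.

Each $\Psi_s$ is minimized at $\theta(s)$. For $s\ge0$ it is strongly convex on $\tilde\Theta$, uniformly in $s$. For $s\le0$, the strongly convex function $\mathcal K$ is also minimized at $\theta(s)$. Hence there is $c_0>0$ such that, for all large $\Lambda$ and all $s$,

$$\Phi_s(\theta)-\Phi_s(\theta(s))\ge c_0\qquad\text{whenever }\theta\in\tilde\Theta,\ \|\theta-\theta(s)\|\ge\eta.\tag{16}$$

Fix such a $\Lambda$ with $\sup|\mathcal K|+c_0\le\Lambda\xi$.

*Step 3: realizing these losses.* By Lemma A.3, there are arbitrarily large $T_0$ for which the event $\sup|F_{T_0}/T_0-\mathcal K|\le c_0/4$ has positive probability. Work on this event, and schedule the rounds after $T_0$ as follows.

For each $h$, when $T_0\Lambda\nu_h(s)P_h(s)$ first reaches a positive integer, schedule a round with the pair and context of $\bar z_h$, outcome $y=1$ and label $s$. Do the same for $T_0\Lambda\nu_h(s)(1-P_h(s))$, with outcome $y=0$. Order these $O(T_0)$ rounds by label. Rounds on inner edges have labels at most $1$.

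Call a round *realized* if its pair and outcome are as scheduled and its context is within $1/T_0$ of the scheduled one. Suppose that all scheduled rounds through time $t$ are realized. Let $s$ be the next label, or $s=2$ if no round remains. For each $h$ and each outcome, the count so far is within one of its target at $s$. The deviations of the contexts change the total loss by $O(1)$. Thus, for large $T_0$,

$$\sup_{\tilde\Theta}|F_t/T_0-\Phi_s|\le c_0/4+O(1/T_0)\le c_0/3.\tag{17}$$

By (16), every minimizer of $F_t$ is within $\eta$ of $\theta(s)$. By Step 1, ETA therefore selects the scheduled major item whenever the next context is within $1/T_0$ of the scheduled one. That context event, the scheduled comparator and the scheduled outcome jointly have positive conditional probability.

By induction, the whole finite schedule is realized with positive probability. At its final time $T_1$, inequality (17) gives (10) with $W=T_0\Lambda$, and $W\ge W_0$ for large $T_0$. ∎

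## G Ancillary Lemmas

**Lemma G.1.** *Under Assumption 1, $\mathbb P(|w^\top X|\le s)\le Cs$ for every unit $w$ and every $s>0$. Consequently, $\mathbb P(X\in A)\ge\eta$ implies $\mathbb E[\mathbf 1\{X\in A\}(w^\top X)^2]\ge c\eta^3$.*

*Proof.* The slab meets the unit ball in volume $O(s)$, and the density is bounded. For the second claim, take $s=\eta/(2C)$. ∎

The next lemma is a standard consequence of Steiner's formula and the monotonicity of intrinsic volumes.

**Lemma G.2.** *Let a convex set lie in a ball of radius $R$ in $\mathbb R^m$. For $s\le R$, the points within distance $s$ of its boundary have volume at most $C_msR^{m-1}$.*

The last lemma follows from Corollary 3.1 of Hall and Heyde (1980) and the Cramér-Wold device.

**Lemma G.3.** *Let $Z_T$ be a vector martingale with $Z_0=0$ and uniformly bounded increments. If its predictable covariance divided by $T$ converges in probability to a constant matrix $\Sigma$, then $Z_T/\sqrt T\overset d\longrightarrow\mathcal N(0,\Sigma)$.*
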